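\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\out}{\mathrm{out}}

\title{A Short Convergence Proof for Policy Gradient\\ with Recursive Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SRVR-PG algorithm of Xu, Gao and Gu reaches an $\epsilon$-approximate
stationary policy with $O(1/\epsilon^{3/2})$ trajectories. We give a short,
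self-contained proof of the convergence theorem behind this rate. The
importance weights form a martingale, and one scalar inequality bounds its
increments. The first moment of this bound gives the smoothness of the
performance function, and the second moment gives the variance of the
recursive estimator. No R\'enyi divergence is expanded and no Hessian is
computed. We keep the original algorithm, assumptions, step size and error
bound, including its constants. The coefficient in the original mini-batch
condition needs a correction, as we show with a two-action example. Our
condition has the same order in the epoch length, step size, weight variance
and effective horizon, and it yields the original statement verbatim under an
explicit normalization.
\end{abstract}

\section{Introduction}

Policy gradient methods \citep{williams,sutton} treat reinforcement learning
as the maximization of an expected return $J(\theta)$ over a policy parameter
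$\theta$. Since $J$ is rarely concave, their cost is commonly measured by the
number of trajectories needed to reach $\EE\|\nabla J(\theta)\|^2\le\epsilon$.
Plain stochastic gradient ascent uses $O(1/\epsilon^2)$ trajectories. The
variance reduced method SVRPG \citep{papini} uses $O(1/\epsilon^{5/3})$
\citep{xu19}. \citet{xu20} lowered this to $O(1/\epsilon^{3/2})$ with SRVR-PG,
which updates its gradient estimate recursively, corrects for the change of
policy by step-wise importance weights, and allows a convex constraint on
$\theta$.

The proof of their main result (their Theorem~4.5) rests on three separate
computations. It bounds the Hessian of $J$. It bounds the variance of the
weights by expanding a R\'enyi divergence to second order, which requires the
Hessian of the trajectory density. Finally, it converts the bound on the
weights into a bound on the gradient estimator.

In this paper, all three come from the elementary inequality
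\begin{equation}\label{eq:scalar}
 |x-y|\le\frac{x+y}{2}\,|\log x-\log y|,\qquad x,y>0,
\end{equation}
which is $|\tanh w|\le|w|$ at $w=\frac12\log(x/y)$. We apply it to two
\emph{consecutive} importance weights along a trajectory. Their logarithms
differ by the contribution of one action, so the bound on the score controls
their difference. These differences are orthogonal, so their second moments
add. The optimization argument then takes one completed square and one
summation. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. Here $\omega_n$ is the weight of the
first $n$ actions, $\delta$ is the distance between the two policy parameters,
and $G,M,W$ are defined in Section~\ref{sec:theory}.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
 & \citet{xu20} & This paper\\
\midrule
Control of the weights & Hessian of a R\'enyi divergence & inequality \eqref{eq:scalar}\\
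Bound on $\Var(\omega_n)$ & $n(2nG^2+M)(W+1)\delta^2$ & $nG^2(W+1)\delta^2$\\
Smoothness of $J$ & Hessian of $J$ & first moment of \eqref{eq:path}\\
Variance of the estimator & separate expansion & second moment of \eqref{eq:path}\\
\bottomrule
\end{tabular}
\end{table}

Our statement differs from the original in one place. As printed, the original
theorem is false for some values of the problem constants, because its
mini-batch condition can become vacuous. We prove the theorem for all values
of the constants with a corrected coefficient in that condition.
Section~\ref{sec:original} recovers the printed statement under a
normalization and shows that some such restriction is necessary.

\subsection{Additional Related Work}

The idea of bounding the variance of the weights by the squared distance
between parameters is due to \citet{xu19}. A lemma of this kind is used in the
momentum method of \citet{yuan20}. \citet{zhang} and \citet{barakat} dispense
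with the assumption of bounded weight variance by truncating or normalizing
the update, and both still invoke Lemma~B.1 of \citet{xu20}, the R\'enyi
divergence computation. The closest precursor of our argument is the
observation of \citet{zhang} that a bounded score gives a pointwise bound of
the form $\omega_n\le e^{nG\delta}$. We use the same fact one action at a time.

\citet{liu} study the global convergence of SRVR-PG. \citet{paczolay} and
\citet{cesani} sample from a mixture of two policies, which bounds the weights
and permits weaker assumptions. Their theorems therefore concern different
algorithms. The analysis of \citet{cesani} retains a Hessian bound for $J$ and
a separate mean-square bound for the estimator. \citet{yuan22} obtain a
smaller smoothness constant than the one used here, saving a factor of the
effective horizon through the orthogonality of scores. Our use of orthogonal
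weight increments is in the same spirit.

The optimization part of our proof is a compressed form of known arguments.
The error recursion comes from SARAH \citep{nguyen} and SPIDER \citep{fang}.
The two projection inequalities are used as in \citet{ghadimi}. Absorbing the
errors of an epoch into its squared step lengths follows \citet{wang} and
\citet{xu20}; see \citet{lili} for a streamlined treatment that assumes
mean-square smoothness. Inequality \eqref{eq:scalar}, which compares the
logarithmic and arithmetic means, and the martingale property of likelihood
ratios are classical.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and
$\Var(Y)=\EE\|Y-\EE Y\|^2$.

\section{Backgrounds on Policy Gradient}

\textbf{Markov decision process.}
Fix an initial distribution, a transition kernel, a reward function with
$|r(s,a)|\le R$, a discount factor $\gamma\in(0,1)$ and a finite horizon $H$.
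For $\theta\in\RR^d$, the policy $\pi_\theta(\cdot|s)$ is a positive density
with respect to a fixed measure on the actions. It induces a law
$p(\cdot|\theta)$ on trajectories $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1},s_H)$.
With $r_h=r(s_h,a_h)$, the performance function is
$J(\theta)=\EE_{\tau\sim p(\cdot|\theta)}\sum_{h<H}\gamma^hr_h$.

\medskip\noindent\textbf{Gradient estimators.}
Let $\theta$ be the parameter used for sampling and $\theta'$ a target
parameter. The score and the importance weight of the first $n$ actions are
\[
 z_n(\theta)=\sum_{h<n}\nabla\log\pi_\theta(a_h|s_h),\qquad
 \omega_n=\prod_{h<n}\frac{\pi_{\theta'}(a_h|s_h)}{\pi_\theta(a_h|s_h)}.
\]
Thus $\omega_0=1$ and $\omega_H=p(\tau|\theta')/p(\tau|\theta)$. The PGT/GPOMDP
estimator \citep{sutton,baxter} and its step-wise weighted version are
\begin{equation}\label{eq:estimators}
 g(\tau|\theta)=\sum_{n=1}^{H}\gamma^{n-1}r_{n-1}\,z_n(\theta),\qquad
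 g_\omega(\tau|\theta',\theta)=\sum_{n=1}^{H}\gamma^{n-1}r_{n-1}\,\omega_n z_n(\theta').
\end{equation}
They coincide when $\theta'=\theta$. The baseline is zero, as it is in the
weighted estimator and the explicit constants of \citet{xu20}.

\section{The Algorithm}

Let $\Theta\subseteq\RR^d$ be nonempty, closed and convex, and let
$\cP_\Theta$ be the Euclidean projection onto it. We use two textbook facts:
$\cP_\Theta$ is $1$-Lipschitz, and
\begin{equation}\label{eq:proj}
 \langle x-\cP_\Theta(x),\,y-\cP_\Theta(x)\rangle\le0
 \qquad\text{for all }x\in\RR^d,\ y\in\Theta.
\end{equation}
Stationarity is measured by the gradient mapping
\[
 \cG_\eta(\theta)=\frac1\eta\big(\cP_\Theta(\theta+\eta\nabla J(\theta))-\theta\big),
\]
which equals $\nabla J(\theta)$ when $\Theta=\RR^d$. Algorithm~\ref{alg:main}
restates SRVR-PG. Given the past, the trajectories in each batch are
independent.

\begin{algorithm}[ht]
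\caption{SRVR-PG \citep{xu20}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} positive integers $S,m,N,B$, step size $\eta>0$, and $\theta^0_m=\theta_0\in\Theta$
\FOR{$s=1,\dots,S$}
 \STATE $\theta^s_0=\theta^{s-1}_m$
 \STATE Draw $\tau_1,\dots,\tau_N\sim p(\cdot|\theta^s_0)$ and set $v^s_0=\frac1N\sum_i g(\tau_i|\theta^s_0)$
 \STATE $\theta^s_1=\cP_\Theta(\theta^s_0+\eta v^s_0)$
 \FOR{$t=1,\dots,m-1$}
  \STATE Draw $\tau_1,\dots,\tau_B\sim p(\cdot|\theta^s_t)$
  \STATE $v^s_t=v^s_{t-1}+\frac1B\sum_j\big(g(\tau_j|\theta^s_t)-g_\omega(\tau_j|\theta^s_{t-1},\theta^s_t)\big)$
  \STATE $\theta^s_{t+1}=\cP_\Theta(\theta^s_t+\eta v^s_t)$
 \ENDFOR
\ENDFOR
\RETURN $\theta_\out=\theta^s_t$, with $(s,t)$ uniform on $\{1,\dots,S\}\times\{0,\dots,m-1\}$
\end{algorithmic}
\end{algorithm}

\section{Main Theory}\label{sec:theory}

We work under the three assumptions of \citet{xu20}.

\begin{assumption}\label{as:policy}
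There are $G,M>0$ with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and
$\|\nabla^2\log\pi_\theta(a|s)\|\le M$ for all $\theta,s,a$.
\end{assumption}

\begin{assumption}\label{as:var}
There is $\xi>0$ with $\Var(g(\tau|\theta))\le\xi^2$ for all $\theta$, where
$\tau\sim p(\cdot|\theta)$.
\end{assumption}

\begin{assumption}\label{as:weight}
There is $W<\infty$ such that $\Var(\omega_H)\le W$ under
$\tau\sim p(\cdot|\theta)$, for every pair
$(\theta',\theta)=(\theta^s_{t-1},\theta^s_t)$ used by Algorithm~\ref{alg:main}.
\end{assumption}

Two constants appear in the analysis:
\begin{equation}\label{eq:LK}
 L=\frac{R}{(1-\gamma)^2}\Big(M+\frac{2G^2}{1-\gamma}\Big),\qquad
 K=\frac{R}{(1-\gamma)^2}\big(M+(W+1)G^2\big).
\end{equation}
The first is the smoothness constant of \citet{xu20}. The next proposition,
proved in Appendix~\ref{app:technical}, contains everything we need about the
decision process.

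\begin{proposition}\label{prop:key}
Let Assumption~\ref{as:policy} hold. Fix $\theta,\theta'$, draw
$\tau\sim p(\cdot|\theta)$, and put $\delta=\|\theta-\theta'\|$ and
$X=g(\tau|\theta)-g_\omega(\tau|\theta',\theta)$. Then:
\begin{enumerate}
\item[(1)] $\EE g(\tau|\theta)=\nabla J(\theta)$ and $\EE X=\nabla J(\theta)-\nabla J(\theta')$;
\item[(2)] $\EE\|X\|\le L\delta$, and hence $\nabla J$ is $L$-Lipschitz;
\item[(3)] $\EE\|X\|^2\le LK\delta^2$, provided that $\Var(\omega_H)\le W$.
\end{enumerate}
\end{proposition}

\subsection{Convergence Rate and Sample Complexity}

Write $J^*=\sup_{\theta\in\Theta}J(\theta)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:policy}--\ref{as:weight} hold. If $\eta\le1/(4L)$ and
\begin{equation}\label{eq:batch}
 B\ge\frac32\,m\eta K=\frac{3m\eta R\,(M+(W+1)G^2)}{2(1-\gamma)^2},
\end{equation}
then the output of Algorithm~\ref{alg:main} obeys
\begin{equation}\label{eq:main}
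 \EE\|\cG_\eta(\theta_\out)\|^2\le\frac{8\,(J^*-J(\theta_0))}{\eta Sm}+\frac{6\xi^2}{N}.
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:main} is exactly the conclusion of \citet{xu20}, whose
indicator terms vanish on $\Theta$. As in their statement, the conditions on
$\eta$ and $B$ contain no factor of $H$.
\end{remark}

\begin{corollary}\label{cor:complexity}
Let Assumptions~\ref{as:policy}--\ref{as:weight} hold, and let $\Delta>0$ be an
upper bound on $J^*-J(\theta_0)$. Choose
\[
 \eta=\frac1{4L},\quad
 N=\Big\lceil\frac{12\xi^2}{\epsilon}\Big\rceil,\quad
 m=\Big\lceil\sqrt{NL/K}\Big\rceil,\quad
 B=\Big\lceil\frac{mK}{L}\Big\rceil,\quad
 S=\Big\lceil\frac{64L\Delta}{m\epsilon}\Big\rceil.
\]
Then $\EE\|\cG_\eta(\theta_\out)\|^2\le\epsilon$. As $\epsilon\to0$, the number
of trajectories is $O(\Delta\xi\sqrt{LK}/\epsilon^{3/2})$.
\end{corollary}

\begin{remark}
The short proof loses nothing in the discount factor. In their Corollary~4.8
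on Gaussian policies, \citet{xu20} take $\xi^2=O((1-\gamma)^{-3})$ and treat
$R,G,M,W,\Delta$ as constants. With the same conventions
$\sqrt{LK}=O((1-\gamma)^{-5/2})$, and Corollary~\ref{cor:complexity} gives
their bound $O((1-\gamma)^{-4}\epsilon^{-3/2})$.
\end{remark}

\subsection{Implication for the Original Mini-batch Condition}\label{sec:original}

In place of \eqref{eq:batch}, \citet{xu20} require
\begin{equation}\label{eq:printed}
 B\ge\frac{72\,m\eta\,G^2(2G^2/M+1)(W+1)\gamma}{(1-\gamma)^2}.
\end{equation}
For fixed $R,G,M$ and $\gamma$ bounded away from zero, both thresholds have
order $m\eta(W+1)/(1-\gamma)^2$.

\begin{corollary}\label{cor:printed}
If $R(1+M/G^2)\le48\gamma$, then Theorem~\ref{thm:main} holds with
\eqref{eq:printed} in place of \eqref{eq:batch}. This is the case, in
particular, when
\begin{equation}\label{eq:normal}
 R\le1,\qquad \gamma\ge1/2,\qquad M\le23G^2.
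\end{equation}
\end{corollary}

To see why a restriction is needed, multiply the rewards by a large number and
divide $\eta$ by the same number. The iterates do not change and both sides of
\eqref{eq:main} scale equally, but the threshold in \eqref{eq:printed} tends
to zero. Appendix~\ref{app:example} turns this into a counterexample.

\begin{proposition}\label{prop:false}
Theorem~\ref{thm:main} becomes false if \eqref{eq:batch} is replaced by
\eqref{eq:printed}. It remains false if any two of the three restrictions in
\eqref{eq:normal} are imposed.
\end{proposition}

\begin{remark}
The three failures correspond to three steps in the derivation of the constant
$C_\gamma$ in \citet{xu20}. A squared reward is bounded by $R$ instead of
$R^2$. A prefix of $h+1$ actions is counted as having $h$, which produces the
factor $\gamma$. The term coming from the change of the score is dropped. That
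derivation also treats the summands of the estimator as orthogonal, although
they share score terms. Our proof applies Minkowski's inequality to the
summands, and uses orthogonality for the increments of the weights instead.
\end{remark}

\section{Conclusions}

We proved the convergence bound for SRVR-PG from one estimate on the
increments of the importance weights. This estimate replaces both Hessian
computations of the original analysis and makes the bound on the weight
variance linear in the number of actions. It also gives a valid mini-batch
condition, under which the rates announced by \citet{xu20} hold unchanged.

\appendix

\section{Proof of the Main Theory}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an epoch and omit its superscript. Let
$u_t=(\theta_{t+1}-\theta_t)/\eta$ and $e_t=v_t-\nabla J(\theta_t)$.

\emph{One step.} Inequality \eqref{eq:proj} with $x=\theta_t+\eta v_t$ and
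$y=\theta_t$ says that $\langle v_t,u_t\rangle\ge\|u_t\|^2$. Since $\nabla J$
is $L$-Lipschitz and $\eta L\le1/4$,
\[
 \frac{J(\theta_{t+1})-J(\theta_t)}{\eta}
 \ge\langle v_t-e_t,u_t\rangle-\frac{\eta L}{2}\|u_t\|^2
 \ge\frac78\|u_t\|^2-\|u_t\|\|e_t\|.
\]
The projection is $1$-Lipschitz, so $\|\cG_\eta(\theta_t)\|\le\|u_t\|+\|e_t\|$.
Square this and add $5(\|u_t\|-\|e_t\|)^2$ to the right side:
\begin{equation}\label{eq:step}
\begin{aligned}
 \|\cG_\eta(\theta_t)\|^2
 &\le6\|u_t\|^2-8\|u_t\|\|e_t\|+6\|e_t\|^2\\
 &\le\frac8\eta\big(J(\theta_{t+1})-J(\theta_t)\big)+6\|e_t\|^2-\|u_t\|^2.
\end{aligned}
\end{equation}

\emph{One epoch.} Let $1\le t<m$. By Proposition~\ref{prop:key}(1), given the
past, $e_t-e_{t-1}$ is an average of $B$ independent copies of $X-\EE X$ for
the pair $(\theta',\theta)=(\theta_{t-1},\theta_t)$. Hence
Proposition~\ref{prop:key}(3) and Assumption~\ref{as:var} give
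\[
 \EE\|e_t\|^2\le\EE\|e_{t-1}\|^2+\frac{\eta^2LK}{B}\,\EE\|u_{t-1}\|^2,
 \qquad \EE\|e_0\|^2\le\frac{\xi^2}{N}.
\]
These moments are finite by induction, because $\|u_t\|\le\|v_t\|$ and
$\nabla J=\EE g$ is bounded. The hypotheses imply $\eta^2LK/B\le1/(6m)$, so for
every $0\le t<m$,
\[
 6\,\EE\|e_t\|^2\le\frac{6\xi^2}{N}+\frac1m\sum_{l<m}\EE\|u_l\|^2.
\]
Insert this in the expectation of \eqref{eq:step} and sum over $t<m$. The terms
in $u$ cancel, leaving
\[
 \sum_{t<m}\EE\|\cG_\eta(\theta^s_t)\|^2
 \le\frac8\eta\,\EE\big[J(\theta^s_m)-J(\theta^{s-1}_m)\big]+\frac{6m\xi^2}{N}.
\]
Summing over $s$ and dividing by $Sm$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
We have $\frac32m\eta K=3mK/(8L)\le B$, and each term on the right of
\eqref{eq:main} is at most $\epsilon/2$. For small $\epsilon$, each ceiling at
most doubles its argument. Then $mB\le8N$, and the number of trajectories is at
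most $9SN=O(\Delta\sqrt{LKN}/\epsilon)=O(\Delta\xi\sqrt{LK}/\epsilon^{3/2})$.
\end{proof}

\section{Proof of the Technical Proposition}\label{app:technical}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
All expectations are under $p(\cdot|\theta)$. Assumption~\ref{as:policy} gives
\[
 |\log\omega_n-\log\omega_{n-1}|\le G\delta,\qquad
 \|z_n(\theta')\|\le nG,\qquad
 \|z_n(\theta)-z_n(\theta')\|\le nM\delta.
\]
Given the trajectory up to $s_h$, the ratio
$\pi_{\theta'}(a_h|s_h)/\pi_\theta(a_h|s_h)$ has mean one. Thus $(\omega_n)$ is
a bounded martingale with mean one. By \eqref{eq:scalar}, its increments
satisfy
\begin{equation}\label{eq:increment}
 |\omega_n-\omega_{n-1}|\le G\delta\,\frac{\omega_n+\omega_{n-1}}{2}.
\end{equation}
Write
$z_n(\theta)-\omega_nz_n(\theta')=z_n(\theta)-z_n(\theta')+(1-\omega_n)z_n(\theta')$
in \eqref{eq:estimators}. With $c_n=Rn\gamma^{n-1}$, this yields
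\begin{equation}\label{eq:path}
 \|X\|\le\sum_{n=1}^Hc_n\big(M\delta+G|\omega_n-1|\big).
\end{equation}
Since $\sum_{n\ge1}c_n=R/(1-\gamma)^2$ and
$\sum_{n\ge1}nc_n=R(1+\gamma)/(1-\gamma)^3$, the constants in \eqref{eq:LK}
satisfy
\begin{equation}\label{eq:sums}
 \sum_{n=1}^Hc_n(M+nG^2)\le L,\qquad \sum_{n=1}^Hc_n\big(M+(W+1)G^2\big)\le K.
\end{equation}

(1) A change of measure gives
$J(\theta')=\EE\sum_{n=1}^H\gamma^{n-1}r_{n-1}\omega_n$. The gradient
$\nabla_{\theta'}\omega_n=\omega_nz_n(\theta')$ has norm at most
$nGe^{nG\delta}$, so we may differentiate under the expectation. This gives
$\nabla J(\theta')=\EE g_\omega(\tau|\theta',\theta)$. The case
$\theta'=\theta$ gives $\nabla J(\theta)=\EE g(\tau|\theta)$.

(2) By \eqref{eq:increment}, each increment has mean absolute value at most
$G\delta$. Hence $\EE|\omega_n-1|\le nG\delta$. Now \eqref{eq:path} and
\eqref{eq:sums} give $\EE\|X\|\le L\delta$.

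(3) Conditional Jensen gives $\EE\omega_n^2\le\EE\omega_H^2\le W+1$ for all
$n\le H$. By \eqref{eq:increment}, each increment therefore has second moment
at most $(W+1)G^2\delta^2$. Martingale increments are orthogonal, so
\[
 \EE(\omega_n-1)^2\le n(W+1)G^2\delta^2.
\]
Apply Minkowski's inequality to \eqref{eq:path}, and then Cauchy--Schwarz with
the two sums in \eqref{eq:sums}:
\[
 \big(\EE\|X\|^2\big)^{1/2}
 \le\delta\sum_{n=1}^Hc_n\Big(\sqrt M\sqrt M+\sqrt{nG^2}\sqrt{(W+1)G^2}\Big)
 \le\delta\sqrt{LK}.\qedhere
\]
\end{proof}

\section{Proof of the Results on the Original Condition}\label{app:example}

This appendix is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Under the stated restriction,
\[
 \tfrac32R\big(M+(W+1)G^2\big)\le\tfrac32R(1+M/G^2)\,G^2(W+1)\le72\gamma\,G^2(W+1).
\]
Thus \eqref{eq:printed} implies \eqref{eq:batch}.
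\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
\emph{The instance.} Take one state, $H=1$, actions $a\in\{0,1\}$ and reward
$Ra$. For $0<c\le1/4$ and $0<\gamma\le1/2$, let
\[
 \pi_\theta(1)=\tfrac12+c\cos\theta,\qquad
 \Theta=[-\pi/2,\pi/2],\qquad \theta_0=-\pi/2.
\]
Then $J(\theta)=R(\frac12+c\cos\theta)$ and $J^*-J(\theta_0)=cR$. Both action
probabilities lie in $[1/4,3/4]$ for all $\theta\in\RR$. The first two
derivatives of their logarithms are therefore at most $4c$ and $4c+16c^2\le8c$
in absolute value, and every weight is at most $3$. So the assumptions hold,
for all parameters and pairs of parameters, with
\[
 G=4c,\qquad M=8c,\qquad \xi=4cR,\qquad W=2.
\]
Moreover $L\le32cR+256c^2R\le96cR$. Choose
\[
 \eta=\frac1{400cR}\le\frac1{4L},\qquad S=B=1,\qquad m=N=4^{k+7},
 \quad\text{where }k=1300.
\]
The right side of \eqref{eq:main} equals $(3200+96)(cR)^2/m=3296(cR)^2/m$.

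\emph{The conclusion fails.} The estimate $v_0$ is $2cR$ times the fraction of
ones among $N$ fair bits. Hence $v_0\ge cR$ with probability at least $1/2$.
Given the initial batch, the next $k$ sampled actions are all $0$ with
probability at least $4^{-k}$. Suppose both events occur. Action $0$ has zero
reward, so $v_0=v_1=\dots=v_k$. Since $k\eta v_0\ge1300/400>\pi$, we get
$\theta_k=\theta_{k+1}=\pi/2$.

The correction to $v_t$ vanishes whenever $\theta_t=\theta_{t-1}$. By
induction, $v_t=v_0$ and $\theta_t=\pi/2$ for all $k\le t<m$, which covers at
least half of the output indices. Since $\cG_\eta(\pi/2)=-cR$,
\[
 \EE\|\cG_\eta(\theta_\out)\|^2\ge\tfrac12\cdot4^{-k}\cdot\tfrac12\,(cR)^2
 =\frac{4096\,(cR)^2}{m}.
\]
This violates \eqref{eq:main}.

\emph{The original condition holds.} The right side of \eqref{eq:printed} is
\[
 \frac{72m\cdot16c^2\,(4c+1)\cdot3\gamma}{400cR\,(1-\gamma)^2}\le\frac{70\,mc\gamma}{R}.
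\]
As $m$ is an absolute constant, this is at most $B=1$ once $c\gamma/R$ is small
enough. Start from $(R,\gamma,c)=(1,1/2,1/4)$, which satisfies
\eqref{eq:normal} because $M/G^2=1/(2c)$. It suffices to increase $R$ alone, to
decrease $\gamma$ alone, or to decrease $c$ alone. Each choice preserves the
other two restrictions in \eqref{eq:normal}.
\end{proof}

\end{document}
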